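# Every Workload Pays the Price of Privacy-Preserving Microdata

Claude

*Autonomous unpublished manuscript*

## Abstract

Abowd et al. showed that differentially private microdata cannot answer $d$ disjoint counting queries and their sum as accurately as unconstrained noisy answers can. We ask whether a publisher can escape this uncertainty principle by choosing different queries, and show that no choice works. Take any $m$ distinct counting queries over any finite universe, together with the total count. Under pure differential privacy, every algorithm that outputs microdata has a query with worst-case expected squared error $\tilde\Omega(\log^2(m)/\epsilon^2)$. The hidden factor is a power of $\log\log m$, independent of the universe and of how the queries overlap. If the $m$ queries all have squared error $O(1/\epsilon^2)$, the error of the total is polynomial in $m$. We prove corresponding bounds for approximate and concentrated differential privacy. Thus disjoint queries and their sum are nearly the cheapest workload of their size. As a consequence, for microdata with an accurate total, the best simultaneous error is at most about the square of the best per-query error.

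## 1 Introduction

An organization that uses differential privacy [9] can publish noisy answers to a collection of queries, called a *workload*. It can also publish microdata, from which users compute the answers themselves. Abowd et al. [1] found that the second format has a statistical cost, because records cannot have negative weight.

Their workload consists of $d$ disjoint point queries and their sum. The Laplace mechanism answers each of these with expected squared error $O(1/\epsilon^2)$. With microdata, keeping that accuracy for the sum costs a factor $\log^2 d$ on some point query. Keeping it for the point queries costs a factor $d^2$ on the sum. These bounds concern the left side of

$$
\underbrace{\max_{q\in Q}E\big[(q(\tilde x)-q(x))^2\big]}_{\text{per-query error}}\ \le\ \underbrace{E\big[\max_{q\in Q}(q(\tilde x)-q(x))^2\big]}_{\text{simultaneous error}},\tag{1}
$$

where $x$ is the true dataset and $\tilde x$ is the release. A dependence on the number of queries is expected on the right side, which takes a maximum of many random variables. On the left side it is not, and their proof derives it from the special structure of the workload.

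This suggests a question: **is there any large workload that avoids the price?** The queries might overlap cleverly. The universe might also contain extra record types whose mixtures imitate the true data without revealing it.

In this paper, we show that there is none. Let $Q$ be any set of $m$ distinct counting queries. Suppose an $\epsilon$-differentially private algorithm outputs microdata with expected squared error at most $C^2$ on each query in $Q$, and at most $D^2$ on the total count. Then:

- If $D\le C$, then $C^2\in\Omega\Big(\dfrac{\log^2 m}{\epsilon^2(\log\log m)^{10}}\Big)$.
- If $C^2\in O(1/\epsilon^2)$, then $D^2\ge m^{\Omega(1)}/\epsilon^2$.

So both halves of the uncertainty principle follow from the number of queries alone. The first bound is tight up to its $\log\log m$ factors, by the upper bound of [1].

It follows that the two sides of (1) are more closely tied for microdata than for noisy answers. For noisy answers, the best per-query error can stay bounded while the best simultaneous error grows without limit. For microdata with an accurate total, the gap is at most nearly quadratic.

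Limitations: we do not know whether the $\log\log m$ factors can be removed. As in [1], the bounds concern worst-case datasets.

## 2 Preliminaries

Let $X$ be a finite universe of record types. A dataset is a vector $x\in\mathbb N^X$ of size $|x|=\sum_r x_r$, and $e_r$ is the dataset consisting of one copy of $r$. A counting query is a vector $q\in\{0,1\}^X$, with answer $q\cdot x$. Two queries are *distinct* if they differ on some record type. We write $q_*$ for the all-ones query, which gives the total count.

A *microdata algorithm* maps datasets to random vectors in $\mathbb R_{\ge0}^X$. These are the positively weighted datasets of [1], and they include ordinary microdata.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ by adding or removing one record.

**Definition 1** ([9]). $M$ satisfies $(\epsilon,\delta)$-DP if $P(M(x)\in S)\le e^\epsilon P(M(x')\in S)+\delta$ for all neighbors $x,x'$ and all events $S$. The case $\delta=0$ is called $\epsilon$-DP.

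**Definition 2** ([6]). $M$ satisfies $\rho$-zCDP if, for all neighbors $x,x'$ and all $\alpha>1$, the Rényi divergence satisfies $\mathcal D_\alpha(M(x)\|M(x'))\le\rho\alpha$.

Both notions are preserved by postprocessing, and their parameters add under composition. We also use group privacy. For datasets that differ in $w$ records, the parameters become $(w\epsilon,\,we^{w\epsilon}\delta)$ and $w^2\rho$, respectively.

### 2.2 Accuracy

We say that $M$ has *error* at most $C$ on $q$ if $E[(q\cdot M(x)-q\cdot x)^2]\le C^2$ for every dataset $x$. It has *bias* at most $B$ on $q$ if $|E[q\cdot M(x)]-q\cdot x|\le B$ for every $x$. It has *simultaneous error* at most $C$ on $Q$ if the right side of (1) is at most $C^2$ for every $x$.

## 3 The Uncertainty Principle for Arbitrary Workloads

### 3.1 Lower Bounds

Our main result is the following. All proofs are in the appendix.

**Theorem 1.** Let $Q$ be a set of $m$ distinct counting queries over a finite universe, and let $0<\epsilon,\rho\le1$. Let $M$ be a microdata algorithm with error at most $C$ on each $q\in Q$ and error at most $D$ on $q_*$.

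- If $M$ satisfies $\epsilon$-DP, then **(a)** $\max(C,D)\ge\dfrac{c\ln m}{\epsilon(\ln\ln m)^5}$, and **(b)** if $C\le k/\epsilon$, then $D\ge m^\gamma/\epsilon$.
- If $M$ satisfies $(\epsilon,\delta)$-DP, the same two statements hold with $m$ replaced by $\min(m,\epsilon/\delta)$.
- If $M$ satisfies $\rho$-zCDP, then **(a)** $\max(C,D)\ge\dfrac{c\sqrt{\ln m}}{\sqrt\rho\,(\ln\ln m)^2}$, and **(b)** if $C\le k/\sqrt\rho$, then $D\ge m^\gamma/\sqrt\rho$.

Here $c>0$ is an absolute constant and $\gamma>0$ depends only on $k$. The statements hold once $m$ (respectively $\min(m,\epsilon/\delta)$) exceeds a threshold that is absolute in (a) and depends only on $k$ in (b).

The total can be replaced by any query that counts every record counted by some member of $Q$: simply discard the other record types. The sum query of [1] is of this kind.

The resulting price can be much more than logarithmic in the size of the universe. Suppose $X$ consists of $d$ census blocks, and $Q$ consists of the total and any $2^{\Omega(d)}$ candidate districts, each a union of blocks. Adding Laplace noise to the blocks gives error $O(\sqrt d/\epsilon)$ for each district. Every microdata algorithm has error $\Omega(d/(\epsilon\log^5d))$ on some query.

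**Remark 1.** The error is systematic. Suppose $M$ satisfies $\epsilon$-DP, $q_*\in Q$, and $C\le(\ln m)^{10}/\epsilon$. Then Proposition 1 in the appendix shows that the *bias* of some query is $\Omega(\ln m/(\epsilon(\ln\ln m)^5))$. Averaging independent releases does not remove it.

**Remark 2.** It does not suffice to find a hard pattern of queries on a subset of the universe, because the algorithm may output records outside that subset. For example, suppose each query in $Q$ has a record type that only it counts. Then every nonnegative vector of answers comes from a weighted dataset, and the microdata requirement costs nothing on $Q$. Theorem 1 limits what any such substitution can achieve while the total remains accurate.

Our proof uses the algorithm to compress the workload. Take $\epsilon=1$, let $B$ bound the bias, and ignore logarithmic factors. Adding $\lambda$ copies of a record multiplies the expected output weight of any set by at most $e^\lambda$. Hence, if two queries agree on $e^{O(\lambda)}$ records sampled from the expected output, those $\lambda$ copies barely change the difference between their released answers. If the true answers do change, this contributes $\lambda$ to the bias.

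We show that these contributions add up. Consequently, about $B/\lambda$ records, together with the samples they generate, determine the queries' averages under a given distribution. This lets us describe a query on a set of size $e^{14\lambda}$ by its values on a set of size $e^{7\lambda}$ and about $B$ further bits. Repeating this $O(\log\log m)$ times, with a separate argument for the smallest sets, describes the whole query in about $B$ bits.

### 3.2 Upper Bounds

For $m-1$ point queries and their sum, [1, Theorem 4] gives microdata algorithms with error $O(\log(m)/\epsilon)$, $O(\log(1/\delta)/\epsilon+1)$ and $O(\sqrt{\log(m)/\rho})$ under the three privacy definitions. Thus the bounds in part (a) of Theorem 1 are optimal up to their iterated logarithms (for approximate DP, when $\delta\le\epsilon^2$).

In part (b), the exponent must depend on $k$.

**Theorem 2.** For all integers $j\ge1$ and $d\ge2$, there is a workload of $m=d^j$ distinct counting queries with:

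1. an $\epsilon$-DP microdata algorithm with $C\le\sqrt2\,j/\epsilon$ and $D\le\sqrt2\,jd/\epsilon$;
2. a $\rho$-zCDP microdata algorithm with $C\le j/\sqrt\rho$ and $D\le jd/\sqrt\rho$.

Fixing $j$ shows that $\gamma$ is at most $O(1/k)$. Taking $d=j$ gives $C\in O(\log m/(\epsilon\log\log m))$ with $D\in O(\log^2(m)/\epsilon)$. So a $\log\log m$ saving is possible if the total may have polylogarithmic error. For point queries, the tradeoff in [1] rules out such a saving.

Finally, Theorem 1 relates the two sides of (1).

**Theorem 3.** Let $Q$ be a workload containing $q_*$, and let $k\ge2$.

1. Suppose that for every $\epsilon\in(0,1]$, some $\epsilon$-DP microdata algorithm has error at most $k/\epsilon$ on each query. Then for every such $\epsilon$, some $\epsilon$-DP microdata algorithm has simultaneous error $O(k^2\log^5(k)/\epsilon)$.
2. Suppose that for every $\rho\in(0,1]$, some $\rho$-zCDP microdata algorithm has error at most $k/\sqrt\rho$ on each query. Then for every such $\rho$, some $\rho$-zCDP microdata algorithm has simultaneous error $O(k^2\log^2(k)/\sqrt\rho)$.

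Neither bound involves the number of queries or the size of the universe. No such bound holds if we drop the microdata requirement or the total. In either case, $d$ point queries have per-query error $O(1/\epsilon)$, while a packing argument gives simultaneous error $\Omega(\log(d)/\epsilon)$.

## 4 Related Work

The closest work is that of Abowd et al. [1], whose model and error criterion we use. Their lower bound builds on the packing argument of Balcer and Vadhan [3] for private histograms. McGlinchey and Mason [13] and Zhu et al. [19] analyze the bias caused by enforcing nonnegativity on noisy answers. Raskhodnikova et al. [16] give lower bounds for privately producing a single sample from several families of distributions. To our knowledge, no earlier work gives a nearly logarithmic per-query bound for all workloads.

Lower bounds for arbitrary workloads are known when the answers are unconstrained [10, 11, 14]. Their average-error bounds cannot detect the price of microdata, since noisy answers can have constant error on arbitrarily many queries. Lemma 2 is a variant of the factorization lower bound of Edmonds et al. [10]. The VC dimension lower bound for sanitization [4] assumes simultaneous accuracy.

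Several of our tools adapt known ideas. Lemma 5 and its Gaussian application follow Pisier's bound on the $K$-convexity constant [15]. Correlating the output with individual input records is the method of fingerprinting lower bounds [7]. Lemma 8 combines $\varepsilon$-nets [12] with a leave-one-out count in the style of Clarkson [8]. Lemma 9 is in the spirit of the comparisons between packing and convex separation in [2, 5].

## 5 Conclusions, Future Work, and Broader Impact

The uncertainty principle holds for every large set of counting queries. We leave open whether Theorem 1(a) holds without the $\log\log m$ factors, which would make point queries and their sum the cheapest workload up to a constant. We also do not know the best exponent of $k$ in Theorem 3.

### Broader Impact

A publisher who promises microdata with an accurate total cannot avoid the price by redesigning its tables or adding record types. The remaining options include guaranteeing fewer queries, restricting the guarantee to particular datasets, and releasing noisy measurements alongside the microdata, as [1] recommends.

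## A Appendix

### A.1 Proofs of Lower Bound Results

We use three classical facts.

- **Sauer–Shelah lemma.** A class of VC dimension $V$ has at most $(n+1)^V$ restrictions to a set of $n$ points.
- **Markov and Bernstein inequalities.** Let a real polynomial of degree at most $n$ be bounded in absolute value by $b$ on an interval of length $\tau$. Then its derivative is bounded by $2n^2b/\tau$ on the interval, and by $2nb/\tau$ at the midpoint.
- **Talagrand's comparison theorem** ([17]; see [18, Section 8.6]). Let $\Xi$ be a symmetric random vector with $Ee^{\langle a,\Xi\rangle}\le3e^{\sigma^2\|a\|^2}$ for all $a$, and let $\zeta$ be a standard Gaussian vector. Then $E\max_{a\in T}\langle a,\Xi\rangle\le O(\sigma)\,E\max_{a\in T}\langle a,\zeta\rangle$ for every finite set $T$.

**Normalized setting.** Let $|Q|=m$ and $H=\ln m$, and assume that $H$ exceeds a sufficiently large absolute constant. Let $V\le2H$ be the VC dimension of $Q$. Let $1\le B\le C\le D$. Suppose the microdata algorithm $M$ has bias at most $B$ and error at most $C$ on each $q\in Q$, and error at most $D$ on $q_*$. We treat two cases together:

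- $\kappa=1$: $M$ satisfies $(1,\delta)$-DP with $\delta\le e^{-4H}$.
- $\kappa=2$: $M$ satisfies $1$-zCDP.

Put $L=\ln(DH)$. All implied constants in this setting are absolute.

**Proposition 1.** In the normalized setting:

1. $H=O(C^2(C^2+L))$.
2. If $\kappa=1$, then $H=O(VL+BL^5)$. If also $q_*\in Q$, then $H=O(BL^5)$.
3. If $\kappa=2$, then $H=O(C^2L^4+L^5)$.

These claims are trivial if $L>H$, so we assume $L\le H$. Write $g(x)=E[M(x)]$. We view $g(x)$ as a nonnegative measure on $X$. Its total mass is at most $|x|+D$.

#### Consequences of privacy

**Lemma 1.** Let $x'=x+we_r$, where $w\ge1$ is an integer, and let $A\subseteq X$. If $w^\kappa\le\lambda\le H$, then

$$g(x')(A)\le e^{4\lambda}g(x)(A)+(|x'|+D)e^{-\lambda}.$$

If $\kappa=w=1$, then also $g(x')(A)\le e\,g(x)(A)+(|x'|+D)\sqrt\delta$.

*Proof.* Let $P,P'$ be the laws of $M(x),M(x')$. For $K>0$, let $\nu=(P'-KP)_+$, and let $\beta$ be its mass. Then $P'\le KP+\nu$ and $\nu\le P'$. Under $P'$, the total output weight has second moment at most $(|x'|+D)^2$. Since outputs are nonnegative, Cauchy–Schwarz gives

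$$g(x')(A)\le Kg(x)(A)+(|x'|+D)\sqrt\beta .$$

Take $K=e^{4\lambda}$. If $\kappa=1$, group privacy gives $\beta\le we^w\delta\le e^{2\lambda-4H}\le e^{-2\lambda}$. If $\kappa=2$, then $\mathcal D_2(P'\|P)\le2w^2$, so

$$\beta\le P'(dP'/dP>K)\le e^{2w^2}/K\le e^{-2\lambda}.$$

For the last claim take $K=e$, so that $\beta\le\delta$. ∎

**Lemma 2.** There are Euclidean vectors $u_q$ for $q\in Q$ and $v_r$ for $r\in X$, and a number $1\le\Gamma=O(C)$, such that

$$q(r)=\langle u_q,v_r\rangle,\qquad\|u_q\|\le\Gamma,\qquad\|v_r\|\le1.$$

Moreover, $V\le4\Gamma^2$.

*Proof.* Draw $x$ from $\pi(x)=\prod_r2^{-x_r-1}$. Let $P$ be the law of $(x,M(x))$, and let $P_r$ be the law of $(x+e_r,M(x))$. The function $U_q(x,y)=q\cdot(y-x)$ satisfies

$$E_PU_q^2\le C^2,\qquad E_{P_r}U_q^2\le(C+1)^2,\qquad E_PU_q-E_{P_r}U_q=q(r).$$

We decompose $P_r=\psi_rP+\nu_r$, using the fact that $\pi(x-e_r)=2\pi(x)$ when $x_r\ge1$.

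- If $\kappa=1$, take $\nu_r=(P_r-2eP)_+$. Then $0\le\psi_r\le2e$, and $\nu_r\le P_r$ has mass at most $\delta\le 1/m$.
- If $\kappa=2$, take $\nu_r=0$. The bound $\mathcal D_2\le2$ gives $E_P\psi_r^2\le4e^2$.

In both cases,

$$q(r)=E_P[U_q(1-\psi_r)]-\int U_q\,d\nu_r,\qquad\Big|\int U_q\,d\nu_r\Big|\le\frac{C+1}{\sqrt m}.$$

So $q(r)$ is the inner product, in $L^2(P)\oplus\mathbb R^Q$, of

$$\big(U_q,\ (C+1)e_q\big)\qquad\text{and}\qquad\Big(1-\psi_r,\ -\tfrac1{C+1}\big(\textstyle\int U_f\,d\nu_r\big)_{f\in Q}\Big).$$

These vectors have norms $O(C)$ and $O(1)$. Rescaling proves the first claim.

Now put independent random signs $\sigma_r$ on a shattered set of size $V$. Let $q_\sigma\in Q$ count exactly those records of the set with $\sigma_r=1$. Then $V/2=E\langle u_{q_\sigma},\sum_r\sigma_rv_r\rangle\le\Gamma\sqrt V$. ∎

**Lemma 3.** Let $\mu$ be a measure on $X$ of mass at most $n$, and let $\eta>0$. There is a set $Z\subseteq X$ with $|Z|\le2Hn/\eta+1$ such that $\mu(\{q\ne f\})<\eta$ whenever $q,f\in Q$ agree on $Z$.

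*Proof.* We may assume $\mu\neq0$. Draw $\lceil2Hn/\eta\rceil$ independent records from $\mu/\mu(X)$. A set of $\mu$-measure at least $\eta$ is missed with probability at most $m^{-2}$, and there are fewer than $m^2$ pairs of distinct queries. ∎

Let $Q|_Y$ denote the set of restrictions of the queries to $Y\subseteq X$, and define

$$h(t)=\max_{|Y|\le e^t}\ln\big|Q|_Y\big|.$$

**Lemma 4.** There is a number $\Lambda\le2H$ with $\Lambda=O(B^\kappa+L)$ and $h(\Lambda)=H$.

*Proof.* Choosing one distinguishing record for each pair of queries shows that $h(2H)=H$. Put $w=\lceil2B\rceil+2$ and $\lambda=w^\kappa+\ln(w+D)$. If $\lambda>H$, take $\Lambda=2H$.

Otherwise, let $q\ne f$ be queries in $Q$, say with $q(r)=1$ and $f(r)=0$, and let $A=\{q\ne f\}$. Then

$$g(we_r)(A)\ge(q-f)\cdot g(we_r)\ge w-2B\ge2.$$

Lemma 1 gives $g(0)(A)\ge e^{-4\lambda}$. By Lemma 3 applied to $g(0)$, some set of at most $2HDe^{4\lambda}+1$ records distinguishes all the queries. Take $\Lambda$ to be the smaller of $2H$ and the logarithm of this number. ∎

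#### Adding up the effects of individual records

**Lemma 5.** Let $\Phi(t)=\sum_{n\ge0}c_nt^n$ with $\sum_n|c_n|\le e^{O(L)}$, and let $b\ge1$.

1. If $0<\tau\le3/4$ and $|\Phi|\le b$ on $[0,\tau]$, then $\tau|\Phi'|=O(bL^2)$ on $[0,\tau]$.
2. If $|\Phi|\le b$ on $[-1/2,1/2]$, then $|\Phi'(0)|=O(bL)$.

*Proof.* Truncate the series at a degree $O(L)$ large enough that the remainder and its derivative are bounded by $1$ on $[-3/4,3/4]$. Apply the Markov and Bernstein inequalities to the truncation. ∎

For a function $F$ of subsets $I\subseteq[J]$, write $\partial_lF(I)=F(I\cup\{l\})-F(I\setminus\{l\})$.

**Lemma 6.** Let $r_1,\dots,r_J$ be records, not necessarily distinct. Let $0<2p\le p'\le1/2$, and let $w\ge1$ be an integer with $w(pJ+1)\le e^{5L}$. Let $I\subseteq[J]$ contain each index independently with probability $p'$. Let $I'$ be obtained in one of two ways:

- independently of $I$, by including each index independently with probability $p$; or
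- from $I$, by keeping each element independently with probability $p/p'$.

Put $x_{I'}=w\sum_{l\in I'}e_{r_l}$. If each value of $F$ is a query in $Q$ or a difference of two such queries, then

$$p(1-p')\,\Big|\sum_{l=1}^JE\Big[\partial_lF(I)\cdot\big(we_{r_l}-\partial_lg(x_{I'})\big)\Big]\Big|=O(BL^2).$$

*Proof.* Let $G(I')=x_{I'}-g(x_{I'})$. The bias bound gives $|F(I)\cdot G(I')|\le2B$ for all $I,I'$.

For $\theta\in[0,1]$, couple $I$ and $I'$ independently at each index, using the second coupling with probability $\theta$ and the first otherwise. The indicators of $l\in I$ and $l\in I'$ then have correlation $\theta\tau$, where

$$\tau=\sqrt{\frac{p(1-p')}{p'(1-p)}}\le\frac34.$$

By Lemma 2, $F(I)\cdot G(I')=\langle u(I),v(I')\rangle$ with $\|u(I)\|\le2\Gamma$ and $\|v(I')\|\le\|G(I')\|_1\le2w|I'|+D$. Expanding $u$ and $v$ in the orthonormal Fourier bases of their product measures gives

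$$E_\theta[F(I)\cdot G(I')]=\Phi(\theta\tau),\qquad\Phi(t)=\sum_{S\subseteq[J]}t^{|S|}\langle\hat u_S,\hat v_S\rangle.$$

By Cauchy–Schwarz and Parseval, the absolute values of the coefficients sum to at most $2\Gamma\,(E(2w|I'|+D)^2)^{1/2}\le e^{O(L)}$. Lemma 5 therefore bounds the derivative in $\theta$ by $O(BL^2)$.

We can also compute this derivative directly. At one index, the second coupling minus the first gives mass $p(1-p')$ to each of $(0,0)$ and $(1,1)$, and mass $-p(1-p')$ to each of $(0,1)$ and $(1,0)$. Hence the derivative equals

$$p(1-p')\sum_lE_\theta[\partial_lF(I)\cdot\partial_lG(I')].$$

Take $\theta=0$ or $\theta=1$. ∎

#### The VC dimension

The next lemma is the only step that needs the total to be as accurate as the other queries.

**Lemma 7.** If $\kappa=1$ and $q_*\in Q$, then $V=O(BL^4)$.

*Proof.* Let $r_1,\dots,r_V$ be shattered. For each $I\subseteq[V]$, choose $F(I)\in Q$ that counts $r_l$ exactly when $l\in I$. For uniformly random $I$, put $\phi_l=E[\partial_lF(I)]\in[-1,1]^X$, so that $\phi_l(r_l)=1$. Write $\phi(r)=(\phi_l(r))_l\in\mathbb R^V$.

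*Step 1: the vectors $\phi(r)$ have small Gaussian width.* Let $\xi,\zeta$ be standard Gaussian vectors in $\mathbb R^V$ with coordinatewise correlation $t$. Let $I(\xi)=\{l:\xi_l>0\}$. Choose a record $r(\zeta)$ and a sign $\sigma(\zeta)$ maximizing $\sigma\langle\phi(r),\zeta\rangle$. Consider

$$\Phi(t)=E\big\langle u_{F(I(\xi))},\ \sigma(\zeta)v_{r(\zeta)}\big\rangle.$$

We have $|\Phi|\le1$. The Hermite expansion writes $\Phi$ as a power series whose coefficients have absolute sum at most $\Gamma$. Since $E[\xi_lF(I(\xi))]=\phi_l/\sqrt{2\pi}$, its linear coefficient is $E\max_r|\langle\phi(r),\zeta\rangle|/\sqrt{2\pi}$. Lemma 5 gives

$$E\max_r|\langle\phi(r),\zeta\rangle|=O(L).\tag{2}$$

*Step 2: accuracy forces a correlation.* Apply Lemma 6 with $w=1$, $p'=1/2$, the independent coupling, and $p\le1/4$ to be chosen. Let $\mu=E[g(x_{I'})]$. Since $q_*\in Q$, its mass is at most $n=pV+B$. For $\mu(r)>0$, define $z(r)\in\mathbb R^V$ by

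$$z_l(r)=\frac{E\big[(\mathbf 1_{l\in I'}-p)\,g(x_{I'})(r)\big]}{\mu(r)}.$$

Then $\mu(r)z_l(r)=p(1-p)E[\partial_lg(x_{I'})(r)]$, so Lemma 6 yields

$$pV\le O(BL^2)+2\sum_r\mu(r)\,|\langle\phi(r),z(r)\rangle|.\tag{3}$$

*Step 3: privacy limits the correlation.* Let $g_l^1=E[g(x_{I'\cup\{l\}})]$ and $g_l^0=E[g(x_{I'\setminus\{l\}})]$. Thus

$$\mu=pg_l^1+(1-p)g_l^0,\qquad z_l=pg_l^1/\mu-p.$$

Let $A_l=\{r:g_l^1(r)>4g_l^0(r)\}$. Lemma 1 gives $g_l^1(A_l)\le\frac e4g_l^1(A_l)+(V+D)\sqrt\delta$. Hence

$$\mu(A_l)\le g_l^1(A_l)\le4(V+D)\sqrt\delta.$$

The records in $\bigcup_lA_l$ therefore contribute at most $4V^2(V+D)\sqrt\delta$ to the sum in (3). This is $O(1)$, because $V\le2H$, $D\le e^H$ and $\delta\le e^{-4H}$. Call the other records of positive $\mu$-measure *good*. They satisfy $\|z(r)\|_\infty\le3p$.

Given $a\in\mathbb R^V$, let $a'$ keep the entries of absolute value at most $1$ and set the others to zero. For good $r$,

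$$\langle a-a',z(r)\rangle\le3p\|a-a'\|_1\le3p\|a\|^2.$$

Each $z(r)$ is a weighted average of the vectors $\mathbf 1_{I'}-p\mathbf 1$. By Jensen's inequality and then Cauchy–Schwarz,

$$\sum_r\mu(r)e^{\langle a',z(r)\rangle}\le E\Big[(|I'|+B)\,e^{\langle a',\mathbf 1_{I'}-p\mathbf 1\rangle}\Big]\le2n\,e^{4p\|a\|^2}.$$

The last step uses $E(|I'|+B)^2\le2n^2$, and $Ee^{s(\mathbf 1_{l\in I'}-p)}\le e^{2ps^2}$ for $|s|\le2$.

Let $\Xi$ equal $z(r)$ or $-z(r)$, each with probability $\mu(r)/(2n)$, for each good $r$, and let it equal $0$ otherwise. The two preceding displays give $Ee^{\langle a,\Xi\rangle}\le3e^{7p\|a\|^2}$. By Talagrand's theorem with $T=\{\pm\phi(r):r\in X\}$, and by (2),

$$\sum_{r\text{ good}}\mu(r)\,|\langle\phi(r),z(r)\rangle|\le n\,E\max_{a\in T}\langle a,\Xi\rangle=O(n\sqrt p\,L).$$

Substituting into (3),

$$pV\le O(BL^2)+O(\sqrt p\,L)(pV+B).$$

Take $p=c_0/L^2$ for a small absolute constant $c_0$. Then $pV=O(BL^2)$, so $V=O(BL^4)$. ∎

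#### Compressing the workload

Set $N=\lceil2\log_2(8\Gamma)\rceil=O(L)$ and $\alpha=1/(8N)$.

**Lemma 8.** There are absolute constants $K_0,K_1$ with the following property. Let $K_0L\le\lambda\le H$, $w=\lfloor\lambda^{1/\kappa}\rfloor$ and $j=K_1BL^3/w$. To each multiset $\ell$ of at most $3j$ records one can assign a set $Z(\ell)\subseteq X$ of size at most $e^{6\lambda}$, so that the following holds. For every rational probability vector $P$ on $X$, there is such a multiset $\ell$, drawn from the support of $P$, with

$$|(q-f)\cdot P|\le\alpha\quad\text{whenever }q,f\in Q\text{ agree on }Z(\ell).$$

*Proof.* We choose $K_1$ first and then $K_0$. Since $H$ is large, we may assume $K_1\le H$.

For any finite multiset $\ell$, form a random dataset by keeping each element independently with probability $1/2$ and taking $w$ copies of each kept element. Let $\mu_\ell$ be the expectation of $g$ on this dataset. Let $Z(\ell)$ consist of the records of $\ell$, together with the set that Lemma 3 gives for $\mu_\ell$ and $\eta=e^{-5\lambda}$. If $|\ell|\le3j$, then $\mu_\ell(X)\le3jw+D\le e^{O(L)}$. Hence $|Z(\ell)|\le e^{5\lambda+O(L)}\le e^{6\lambda}$ when $K_0$ is large. The assignment does not depend on $P$.

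Write $P$ as the uniform distribution on a list $r_1,\dots,r_J$ with repetitions, where $J\ge2j$. Identify each $I\subseteq[J]$ with the multiset it indexes. Let $\Delta(I)\ge0$ be the maximum of $(q-f)\cdot P$ over pairs $q,f\in Q$ that agree on $Z(I)$, and let $F(I)=q-f$ for a maximizing pair.

Apply Lemma 6 with $p'=j/J$, $p=p'/2$ and the second coupling. Its size condition holds because $w(pJ+1)\le K_1BL^3+H\le e^{5L}$. We evaluate the two terms of its sum separately.

*The input term.* $F(I)$ vanishes at $r_l$ whenever $l\in I$. Therefore $(1-p')E[\partial_lF(I)(r_l)]=-E[F(I)(r_l)]$, and

$$p(1-p')\sum_lE[\partial_lF(I)\cdot we_{r_l}]=-pw\sum_lE[F(I)(r_l)]=-\frac{jw}2E[\Delta(I)].\tag{4}$$

*The output term.* Fix $l$ and condition on $I\setminus\{l\}=I_0$. This determines $\partial_lF(I)$. Let $g^0$ and $g^1$ be the conditional expectations of $g(x_{I'\setminus\{l\}})$ and $g(x_{I'\cup\{l\}})$. By construction,

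$$\mu_{I_0}=g^0,\qquad\mu_{I_0\cup\{l\}}=\tfrac12(g^0+g^1).$$

Let $A_0$ and $A_1$ be the supports of $F(I_0)$ and $F(I_0\cup\{l\})$. The choice of $Z$ gives $g^0(A_0)\le\eta$ and $(g^0+g^1)(A_1)\le2\eta$. Lemma 1 gives

$$g^1(A_0)\le e^{4\lambda}\eta+(w(|I_0|+1)+D)e^{-\lambda}.$$

Since the entries of $F$ lie in $[-1,1]$,

$$|\partial_lF(I)\cdot(g^1-g^0)|\le(g^0+g^1)(A_0)+(g^0+g^1)(A_1)\le(4+w(|I_0|+1)+D)e^{-\lambda}.$$

Take expectations, sum over $l$, and multiply by $p(1-p')$. The result is at most

$$\tfrac j2\,(4+w(j+1)+D)\,e^{-\lambda}\le e^{O(L)-\lambda}\le1.\tag{5}$$

Lemma 6, (4) and (5) give $jw\,E[\Delta(I)]=O(BL^2)$. So $E[\Delta(I)]=O(1/(K_1L))\le\alpha/3$ when $K_1$ is large. Also $E|I|=j$. By Markov's inequality for probabilities, some $I$ has both $\Delta(I)\le\alpha$ and $|I|\le3j$. ∎

Lemma 8 controls the averages of queries. The next lemma converts this into control of their individual values.

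**Lemma 9.** Let $Y\subseteq X$, and let $\mathcal Z$ be a family of subsets of $X$, each of size at most $s$. Suppose that for every rational $y\in\mathbb R^Y$ with $\|y\|_1=1$, there is $Z_y\in\mathcal Z$ such that $|(q-f)\cdot y|\le\alpha$ whenever $q,f\in Q$ agree on $Z_y$. Then

$$\big|Q|_Y\big|\le(|\mathcal Z|+1)^N\max_{|Z|\le Ns}\big|Q|_Z\big|.$$

*Proof.* Let $\mathcal K=[-1,1]^Y$ and $\mathcal E=\{(\langle u,v_r\rangle)_{r\in Y}:\|u\|\le1\}\subseteq\mathcal K$. Put $R_i=2^{-i/2}\Gamma$. We refine a partition of $Q$ in $N$ rounds. After round $i$, each cell will have a center $z\in\mathbb R^Y$ such that

$$q|_Y\in z+R_i\mathcal E+i\alpha\mathcal K\quad\text{for every }q\text{ in the cell}.\tag{6}$$

By Lemma 2, this holds for $i=0$ with one cell and $z=0$.

Consider a cell satisfying (6). Those members that lie in $z+R_{i+1}\mathcal E+(i+1)\alpha\mathcal K$ receive a blank tag and form one new cell with the same center.

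Every other member $q$ is strictly separated from this compact convex set. So there is a rational $y$ with $\|y\|_1=1$ and

$$y\cdot(q|_Y-z)>R_{i+1}\|v_y\|+(i+1)\alpha,\qquad\text{where }v_y=\sum_ry_rv_r.$$

Give $q$ the tag $Z_y$. Group these members by their tag and by their values on it.

Consider one such group, and fix a member $q$ with its vector $y$. Any $f$ in the group agrees with $q$ on $Z_y$, so

$$y\cdot(f|_Y-z)>R_{i+1}\|v_y\|+i\alpha.$$

By (6), $f|_Y\in z+(\langle u,v_r\rangle)_r+i\alpha\mathcal K$ for some $u$ with $\|u\|\le R_i$. It follows that $\langle u,v_y\rangle>R_{i+1}\|v_y\|$. In particular $v_y\ne0$, and the vector $u_0=R_{i+1}v_y/\|v_y\|$ satisfies

$$\|u-u_0\|^2\le R_i^2-R_{i+1}^2=R_{i+1}^2.$$

Since $u_0$ does not depend on $f$, the group satisfies (6) for round $i+1$ with center $z+(\langle u_0,v_r\rangle)_r$.

After $N$ rounds, each member of a cell is within $R_N+N\alpha\le1/4$ of its center in every coordinate. The queries are Boolean, so all members of a cell agree on $Y$. Finally, a cell is determined by its sequence of $N$ tags and by the values on their union, which has size at most $Ns$. ∎

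**Proof of Proposition 1.** Let $\Lambda$ be as in Lemma 4. By Sauer–Shelah and Lemma 2,

$$H=h(\Lambda)\le V\ln(e^\Lambda+1)=O(C^2(C^2+L)).$$

This proves item 1.

Now let $K_0L\le\lambda\le H$ and $|Y|\le e^{14\lambda}$. Let $\mathcal Z$ consist of the sets $Z(\ell)\cup Z(\ell')$ from Lemma 8, where $\ell,\ell'$ are multisets of at most $3j$ records of $Y$. Every rational $y\in\mathbb R^Y$ with $\|y\|_1=1$ has the form $tP-(1-t)P'$, with $t\in[0,1]$ and rational probability vectors $P,P'$ on $Y$. So $\mathcal Z$ satisfies the hypothesis of Lemma 9 with $s=2e^{6\lambda}$.

We have $|\mathcal Z|\le(|Y|+1)^{6j}$ and $j\lambda=O(BL^3\lambda^{1-1/\kappa})$. Enlarging $K_0$ if necessary, we also have $Ns\le e^{7\lambda}$. Lemma 9 gives

$$h(14\lambda)\le h(7\lambda)+O\big(BL^4\lambda^{1-1/\kappa}\big).\tag{7}$$

Apply (7) with $\lambda=2^iK_0L$ for each $i\ge0$ such that $7\lambda<\Lambda$. Since $\Lambda\le2H$, each such $\lambda$ is at most $H$, and there are $O(L)$ of them. The starting value is $h(7K_0L)=O(VL)$ by Sauer–Shelah, and the final value is $H$.

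If $\kappa=1$, summing gives $H=O(VL+BL^5)$. When $q_*\in Q$, Lemma 7 absorbs the first term. This proves item 2.

If $\kappa=2$, the sum is geometric, and

$$H=O\big(VL+BL^4\sqrt{B^2+L}\big)=O(C^2L^4+L^5),$$

using $V=O(C^2)$ and $B\le C$. This proves item 3. ∎

**Proof of Theorem 1.** Let $\beta=\epsilon$ for pure or approximate DP, and $\beta=\sqrt\rho$ for zCDP. Put $s=\lfloor1/\beta\rfloor\ge1/(2\beta)$, and consider the microdata algorithm $M'(x)=M(sx)/s$. Its error and bias bounds are at most $2\beta$ times those of $M$. By group privacy, it satisfies $(1,e\delta/\epsilon)$-DP or $1$-zCDP.

For pure DP and zCDP, let $m'=m$. For approximate DP, let $m'=\min(m,\lfloor(\epsilon/(e\delta))^{1/4}\rfloor)$, so that $\ln m'=\Theta(\ln\min(m,\epsilon/\delta))$. On any $m'$ queries, $M'$ meets the privacy requirement of the normalized setting with $H=\ln m'$.

For (a), keep $m'$ queries of $Q\cup\{q_*\}$, including $q_*$. Take all three normalized accuracy parameters to be $K=\max(1,2\beta C,2\beta D)$. If $K\ge H$, we are done. Otherwise $L\le2\ln H$. Item 2 of Proposition 1 then gives $K=\Omega(H/\ln^5H)$ for DP, and item 3 gives $K=\Omega(\sqrt H/\ln^2H)$ for zCDP. For large $H$ these bounds exceed $1$, so they apply to $2\beta\max(C,D)$.

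For (b), keep any $m'$ queries of $Q$. Take the first two normalized parameters to be $\max(1,2k)$, and the third to be $D'=\max(1,2k,2\beta D)$. Item 1 gives $H=O_k(\ln D'+\ln H)$. Hence, when $H$ is large in terms of $k$, we have $D'\ge e^{\Omega_k(H)}$, and therefore $\beta D\ge e^{\Omega_k(H)}$. ∎

Remark 1 follows from the same rescaling and item 2, keeping the bias parameter separate. Its hypothesis ensures that $L=O(\ln H)$.

### A.2 Proofs of Upper Bound Results

**Proof of Theorem 2.** Let $X=[j]\times[d]$. Let $Q$ contain the $d^j$ queries that count exactly one cell in each of the $j$ rows. As in [1], add independent $\mathrm{Lap}(1/\epsilon)$ or $N(0,1/(2\rho))$ noise to each cell, and replace negative values by zero. This satisfies $\epsilon$-DP or $\rho$-zCDP.

The replacement never moves a value away from the true count, so each cell has error at most $\sqrt2/\epsilon$ or $1/\sqrt\rho$. Each query sums $j$ cells and the total sums $jd$ cells. The bounds follow from the triangle inequality in $L^2$. ∎

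**Proof of Theorem 3.** Let $m=|Q|$. Theorem 1(a) implies $\ln m=O(k\ln^5k)$ in case 1, and $\sqrt{\ln m}=O(k\ln^2k)$ in case 2. The rest is the standard median amplification.

Choose an odd integer $t$ between $\log_2m+3$ and $\log_2m+5$. Run the given algorithm $t$ times independently, with parameter $\epsilon/t$ or $\rho/t$. Each run has error at most $\sigma=kt/\epsilon$ or $\sigma=k\sqrt{t/\rho}$, respectively. Let $a_q$ be the median of the $t$ answers to $q$.

If $|a_q-q\cdot x|>s\sigma$, then at least half of the runs err by more than $s\sigma$. For $s\ge4$, Chebyshev's inequality and a union bound give

$$P\Big(\max_q|a_q-q\cdot x|>s\sigma\Big)\le m\,2^ts^{-t}\le(4/s)^t\le(4/s)^3.$$

Integrating, $E\max_q(a_q-q\cdot x)^2\le48\sigma^2$.

Output a vector $\tilde x\ge0$ that minimizes $\max_q|a_q-q\cdot\tilde x|$, as in the max fitting method of [1]. The true dataset is feasible, so this step at most doubles the largest error. Privacy follows from composition and postprocessing. The simultaneous error is $O(\sigma)$, which is $O(k^2\log^5(k)/\epsilon)$ in case 1 and $O(k^2\log^2(k)/\sqrt\rho)$ in case 2. ∎
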